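\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RA}{\mathcal{RA}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Emergency Landing Flight Envelopes: A Short Proof of Monotonicity and of Continuity Outside a Countable Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The emergency landing flight envelope of Mballo, Ferguson, Jang, Lee, and Tomlin collects the states from which an aircraft can land, whatever the disturbance, within a budget on off-nominal operation. Their main theorem asserts that, for every admissible family of violation costs, the envelope is monotone and Hausdorff continuous in the cost parameter. That theorem cannot be proved as stated: continuity fails for a planar system with box constraints and their own exponential cost. This paper gives a short, elementary proof of a corrected theorem under the same hypotheses. Monotonicity holds in full and, for each budget, continuity holds at all but countably many parameter values. The continuity argument uses only that the envelopes are nested and bounded. The correction is sharp, since every countable subset of $[1,2)$ is the discontinuity set of some admissible problem. Continuity at every parameter value is recovered, with an explicit modulus, when the cost is time independent, the nominal region is an airspeed band, the aircraft always decelerates at and above the upper edge of the band, and a constant disturbance can force deceleration at the lower edge.
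\end{abstract}

\begin{IEEEkeywords}
Reach-avoid games, soft constraints, flight envelope, Hausdorff distance, sensitivity analysis.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} aircraft that has lost propulsion can reach a safe touchdown only from part of its state space. Reachability analysis describes this part, the emergency landing flight envelope, as the winning set of a control problem or of a game against the disturbance~\cite{Akametalu,MBT}. Some operating limits may be exceeded briefly during such a landing. Mballo, Lee, and Tomlin~\cite{MLT} model this by a budget on the time spent outside a nominal region. Mballo, Ferguson, Jang, Lee, and Tomlin~\cite{source} replace time by the integral of a violation cost $\ell_\lambda$, whose severity grows with a parameter $\lambda$.

A designer who tunes $\lambda$ faces two questions: \emph{(i)} whether a harsher cost can ever enlarge the envelope, and \emph{(ii)} whether a small change in the cost can cause a large change in the envelope. The main theorem of~\cite{source}, its Theorem~2, answers both in the negative. The argument given there passes through a value function, upper and lower hemicontinuity, and Painlev\'e--Kuratowski convergence.

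The first answer is correct, but the second is not. A whole stretch of nominal states may depend on one unavoidable off-nominal excursion. When that excursion becomes too expensive, all of these states leave the envelope together. We therefore do not prove the theorem at its stated strength, which is impossible. We prove a sharp replacement by a simpler route: nested bounded sets can jump only countably often.

\subsection{Relevant Literature}
Two lines of work bear on our results: level set descriptions of reach-avoid games, and the stability of level sets.

Hamilton--Jacobi (HJ) methods represent a winning set through the sign of a value function~\cite{MBT,ML}. Hirsch \emph{et al.}~\cite{Hirsch} showed that this representation can fail on the zero level, in particular for closed targets. For this reason we treat the winning set and the zero sublevel set separately. The failure of continuity is a different phenomenon, because it occurs even when the two sets agree. The budget is used as an additional state in~\cite{Takei,MLT}. Our concatenation of strategies is the standard device of dynamic programming for differential games~\cite{ES}.

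The set-theoretic ideas we use are also known. Huang~\cite{Huang} proved that, for any $u:\mathbb{R}^n\to[0,1]$, the set $\{u\ge r\}$ lies in the closure of $\{u>r\}$ for all but countably many $r\in(0,1)$. Lemma~\ref{lem:nested} is a variant of this fact. Its proof adapts the familiar argument that a function has only countably many local maximum values. Density of the strictly feasible points is a classical stability condition in nonlinear programming~\cite{EG,GP}, and Camilli~\cite{Camilli} restores convergence of level sets by perturbing the level. We prove every such fact that we need. We know of no earlier correction or alternative proof of~\cite[Thm.~2]{source}.

\subsection{Contributions of this paper}
\begin{itemize}
\item Under the hypotheses of~\cite{source}, we prove monotonicity in full and, for each budget, continuity outside a countable set of parameters. For the envelope as defined in~\cite{source}, this takes two short paragraphs and needs no value function. We also give a direct proof of continuity under the condition that~\cite{source} uses implicitly.
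\item We disprove the unrestricted continuity assertion and show that the exceptional set can be any countable subset of $[1,2)$.
\item We prove continuity at every parameter and budget for time-independent costs and decelerating glides, as specified in Assumption~\ref{ass:glide}.
\end{itemize}

\subsection{Outline}
Sections~\ref{sec:problem} and~\ref{sec:value} fix the setting. Section~\ref{sec:sens} states the corrected theorem and the counterexamples. Section~\ref{sec:app} treats gliding aircraft, and Section~\ref{sec:concl} concludes. The proofs are in the appendices and use no result of~\cite{source}.

\section{Problem Formulation}\label{sec:problem}
This section recalls the model of~\cite{source}.

\subsection{Dynamics and Strategies}
On a horizon $[0,T]$ with $T>0$, the state obeys
\begin{equation}
\dot{\mathrm x}(s)=f(\mathrm x(s),\bm a(s),\bm b(s)),\qquad \mathrm x(0)=x\in\mathbb{R}^n.
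\end{equation}
The control $\bm a\in\mathcal A$ and the disturbance $\bm b\in\mathcal B$ are measurable signals with values in nonempty compact sets $\mathbb A$ and $\mathbb B$. The map $f$ is uniformly continuous, is Lipschitz in the state uniformly in the inputs, and satisfies $\|f\|\le\bar f$.

Let $\Delta$ be the set of nonanticipative maps $\delta:\mathcal A\to\mathcal B$. These send controls that agree a.e.\ on $[0,s]$ to disturbances that agree a.e.\ on $[0,s]$, for every $s$. We write $\phi$ for the trajectory from $x$ under $(\bm a,\delta[\bm a])$.

\subsection{Constraints and Violation Costs}
The nominal region $\CC_2$, the admissible region $\CC_1\supseteq\CC_2$, and the target $\TT$ are compact. We take $\TT\cap\CC_2\ne\emptyset$. Otherwise every envelope is empty, so that monotonicity is trivial and the Hausdorff distance is undefined.

\begin{definition}\label{def:L}
Let $\Lambda\subseteq[0,\infty)$. A family $\{\ell_\lambda\}_{\lambda\in\Lambda}$ of continuous functions $[0,T]\times\mathbb{R}^n\to[0,\infty)$ belongs to the admissible class $\mathcal L$ if:
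\begin{enumerate}
\item[(i)] $\ell_\lambda(s,x)=0$ exactly when $x\in\CC_2$;
\item[(ii)] $\ell_\lambda\le\ell_\nu$ on $[0,T]\times\CC_1$ whenever $\lambda\le\nu$;
\item[(iii)] the functions share a bound and a Lipschitz constant $L$ in $x$, and $|\ell_\lambda-\ell_\nu|\le\omega(|\lambda-\nu|)$ for a modulus of continuity $\omega$.
\end{enumerate}
\end{definition}

The cost accumulated up to time $\tau$ is $J_\lambda\coloneqq\int_0^\tau\ell_\lambda(s,\phi(s))\,ds$.

\subsection{The Flight Envelope}
Call $(\bm a,\tau)\in\mathcal A\times[0,T]$ a \emph{landing} from $x$ against $\delta$ if $\phi([0,\tau])\subseteq\CC_1$ and $\phi(\tau)\in\TT\cap\CC_2$.

\begin{definition}
For a budget $Q\ge0$, the envelope $\RA_{Q;\lambda}$ is the set of states from which, against each $\delta\in\Delta$, there is a landing with $J_\lambda\le Q$.
\end{definition}

\section{The Value Function and Its Sublevel Set}\label{sec:value}
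HJ computations target a set that may be larger than $\RA_{Q;\lambda}$. Let $d_{\mathbb S}$ be the signed distance to a set $\mathbb S$, nonpositive on $\mathbb S$. Put
\begin{align}
G_{Q;\lambda}&\coloneqq\max\Bigl\{d_{\TT}(\phi(\tau)),\ d_{\CC_2}(\phi(\tau)),\notag\\
&\hspace{4.2em}\max_{s\in[0,\tau]}d_{\CC_1}(\phi(s)),\ J_\lambda-Q\Bigr\},\\
V_{Q;\lambda}(x)&\coloneqq\sup_{\delta\in\Delta}\inf_{\bm a\in\mathcal A}\min_{\tau\in[0,T]}G_{Q;\lambda},
\end{align}
and $\cZ_{Q;\lambda}\coloneqq\{V_{Q;\lambda}\le0\}$.

A pair $(\bm a,\tau)$ is a landing within budget exactly when $G_{Q;\lambda}\le0$. The choice $\tau=0$ is allowed, and $G_{Q;\lambda}\ge d_{\CC_1}(x)$. Hence
\begin{equation}\label{eq:chain}
(\TT\cap\CC_2)\cup\{V_{Q;\lambda}<0\}\subseteq\RA_{Q;\lambda}\subseteq\cZ_{Q;\lambda}\subseteq\CC_1.
\end{equation}
By Gr\"onwall's inequality, $G_{Q;\lambda}$ is Lipschitz in $x$ uniformly in $(\delta,\bm a,\tau)$, so $V_{Q;\lambda}$ is continuous. Along every trajectory,
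\begin{equation}\label{eq:J}
|J_\lambda-J_\nu|\le T\omega(|\lambda-\nu|),
\end{equation}
and the same bound follows for $|V_{Q;\lambda}-V_{Q;\nu}|$.

The sets $\RA_{Q;\lambda}$ and $\cZ_{Q;\lambda}$ are identified in~\cite[Props.~1 and~2]{source}. They agree for systems without inputs, meaning that $\mathbb A$ and $\mathbb B$ are singletons, because the minimum over $\tau$ is attained. In general they can differ; see Theorem~\ref{thm:sharp}(iii). To cover both readings, we let $\cR$ stand for either $\RA$ or $\cZ$.

\section{Sensitivity of the Envelope to the Cost Parameter}\label{sec:sens}
For nonempty sets $X$ and $Y$, the Hausdorff distance $d_H(X,Y)$ is the larger of $\sup_{x\in X}\dist(x,Y)$ and $\sup_{y\in Y}\dist(y,X)$. We say that $\cR$ is \emph{continuous at $(Q;\lambda)$} if, with $Q$ held fixed,
\begin{equation}\label{eq:H}
d_H(\cR_{Q;\lambda_k},\cR_{Q;\lambda})\longrightarrow0
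\end{equation}
for every sequence $\lambda_k\to\lambda$ in $\Lambda$.

Parts (i) and (ii) of~\cite[Thm.~2]{source} state that the envelopes are nested along monotone sequences $\lambda_k\to\lambda$. Part (iii) states continuity at every $(Q;\lambda)$. The corrected theorem is as follows.

\begin{theorem}\label{thm:main}
Let $\{\ell_\lambda\}_{\lambda\in\Lambda}\in\mathcal L$, $Q\ge0$, and $\cR\in\{\RA,\cZ\}$.
\begin{enumerate}
\item[(i)] If $\lambda\le\nu$, then $\cR_{Q;\nu}\subseteq\cR_{Q;\lambda}$.
\item[(ii)] $\cR$ is continuous at $(Q;\lambda)$ for all but countably many $\lambda\in\Lambda$.
\item[(iii)] For $\cR=\cZ$ and every $\lambda\in\Lambda$, \eqref{eq:H} holds whenever $\lambda_k\to\lambda$ with $\lambda_k\le\lambda$.
\item[(iv)] $\cR$ is continuous at $(Q;\lambda)$ whenever
\begin{equation}\label{eq:reg}
\cZ_{Q;\lambda}\subseteq\overline{\{V_{Q;\lambda}<0\}}.
\end{equation}
\end{enumerate}
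\end{theorem}
\begin{proof}
See Appendix~\ref{apx:main}.
\end{proof}

Part (i) contains both monotonicity assertions of~\cite{source}. The idea of part (ii) is to lay a finite grid over $\CC_1$. As $\lambda$ grows, the envelope leaves each cell at most once. Between these finitely many events it moves by at most the diameter of a cell. A sequence of ever finer grids produces only countably many events.

Part (iv) locates the gap in~\cite[App.~B]{source}. The lower hemicontinuity argument there infers, from continuity of the value function alone, that each point with nonpositive value is a limit of points with negative value. This is condition~\eqref{eq:reg}, and it is not automatic. For $Q=0$, for example, the value is nowhere negative.

No parameter needs to be excluded if the budget is regarded as a state, as it is in the HJ computation. Define
\[
\widehat{\cR}_\lambda\coloneqq\{(x,Q)\mid Q\ge0,\ x\in\cR_{Q;\lambda}\}.
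\]

\begin{corollary}\label{cor:budget}
Let $\{\ell_\lambda\}_{\lambda\in\Lambda}\in\mathcal L$ and $\cR\in\{\RA,\cZ\}$. For all $\lambda,\nu\in\Lambda$,
\begin{equation}\label{eq:aug}
d_H(\widehat{\cR}_\lambda,\widehat{\cR}_\nu)\le T\omega(|\lambda-\nu|).
\end{equation}
Moreover, for each $\lambda\in\Lambda$, $\cR$ is continuous at $(Q;\lambda)$ for all but countably many $Q\ge0$.
\end{corollary}
\begin{proof}
See Appendix~\ref{apx:budget}.
\end{proof}

The restrictions in Theorem~\ref{thm:main}(ii) and (iii) cannot be removed.

\begin{theorem}\label{thm:sharp}
There are planar problems, satisfying all hypotheses of Section~\ref{sec:problem}, with the following properties.
\begin{enumerate}
\item[(i)] The sets $\CC_1,\CC_2,\TT$ are boxes, $f$ is affine on $\CC_1$, $\RA=\cZ$, $\Lambda=[0,2]$, and
\begin{equation}\label{eq:exp}
\ell_\lambda(x)=1-e^{-(1+\lambda)\dist(x,\CC_2)}.
\end{equation}
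For every $\lambda\in[0,2)$ there is a budget $Q>0$ such that
\[
d_H(\RA_{Q;\nu},\RA_{Q;\lambda})\ge1\quad\text{for all }\nu\in(\lambda,2].
\]
\item[(ii)] Given any countable $E\subseteq[1,2)$, there is a problem with $\Lambda=[1,2]$ and $\RA=\cZ$ in which continuity at $(1;\lambda)$ fails exactly for $\lambda\in E$.
\item[(iii)] There is a problem in which $\RA\ne\cZ$ and \eqref{eq:H} fails for $\RA$ along an increasing sequence.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:sharp}.
\end{proof}

Part (i) refutes~\cite[Thm.~2(iii)]{source} under either reading of the envelope. The cost~\eqref{eq:exp} has the exponential form used in the experiments of~\cite{source}. Part (ii) shows that the jumps may even be dense.

\begin{remark}
The tuning procedure of~\cite[Sec.~V]{source} seeks the least $\lambda$ for which a monotone, Hausdorff continuous functional $S$ of the envelope is at most $\bar S$. Such a $\lambda$ need not exist. In the example of part (i), take the budget associated with $\lambda=1$, let $S$ be the maximum altitude, and let $\bar S=4.5$. The feasible parameters then form the interval $(1,2]$. When $\Lambda$ is an interval, bisection between an infeasible and a feasible parameter still converges to the infimum of the feasible set, by Theorem~\ref{thm:main}(i). One should return the feasible end of the bracket.
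\end{remark}

\section{Application: A Decelerating Glide}\label{sec:app}
In the counterexamples, a landing leaves the nominal region and later returns to it. Drag can rule this out. Let the first coordinate $x_1$ be the airspeed, and let $f_1$ be the first component of $f$.

\begin{assumption}\label{ass:glide}
The costs do not depend on time, and there are $v_-<v_+$, $c>0$, and $b_0\in\mathbb B$ such that:
\begin{enumerate}
\item[(i)] $\CC_2=\{x\in\CC_1\mid v_-\le x_1\le v_+\}$;
\item[(ii)] $f_1(x,a,b)\le-c$ for all $a,b$ and all $x\in\CC_1$ with $x_1\ge v_+$;
\item[(iii)] $f_1(x,a,b_0)<0$ for all $a$ and all $x\in\CC_1$ with $x_1=v_-$.
\end{enumerate}
\end{assumption}

For $t>0$, with $\inf\emptyset=+\infty$, define
\begin{equation}
\eta_\lambda(t)\coloneqq\int_0^t\inf\{\ell_\lambda(x)\mid x\in\CC_1,\ x_1\ge v_++cs\}\,ds.
\end{equation}
The integrand is nondecreasing, and by compactness it is positive for $s>0$. Thus $\eta_\lambda(t)>0$.

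\begin{theorem}\label{thm:glide}
Let $\{\ell_\lambda\}_{\lambda\in\Lambda}\in\mathcal L$ and let Assumption~\ref{ass:glide} hold. If $\lambda,\nu\in\Lambda$ and $t>0$ satisfy $T\omega(|\lambda-\nu|)\le\eta_\lambda(t)$, then
\begin{equation}
d_H(\RA_{Q;\lambda},\RA_{Q;\nu})\le\bar f\,t\quad\text{for all }Q\ge0.
\end{equation}
In particular, $\RA$ is continuous at every $(Q;\lambda)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:glide}.
\end{proof}

Under Assumption~\ref{ass:glide}, therefore, all three conclusions of~\cite[Thm.~2]{source} hold for $\RA$. If also $\ell_\lambda(x)\ge\kappa(x_1-v_+)$ on $\CC_1$ for some $\kappa>0$, as is true of~\eqref{eq:exp}, then $\eta_\lambda(t)\ge\kappa ct^2/2$ and
\begin{equation}
d_H(\RA_{Q;\lambda},\RA_{Q;\nu})\le\bar f\sqrt{\frac{2T\omega(|\lambda-\nu|)}{\kappa c}}.
\end{equation}

For the fixed-wing model of~\cite{source}, the nominal band is $66\le V_a\le79$~m/s, the flight path angle $\gamma$ lies in $[-3^\circ,0]$, and
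\[
m\dot V_a=-D-mg_0\sin\gamma+F_{\mathrm{dist}}.
\]
Clipping the state to the box $\CC_1$ makes the vector field bounded without changing $\RA$. The data of~\cite{MLT} give $m=60{,}000$~kg, $F_{\mathrm{dist}}\in[-10,10]$~kN, and $D=68.6\,C_DV_a^2$ in SI units. The gravity term is at most $30.8$~kN.

Suppose that the drag coefficient satisfies $C_D\ge0.1$ at all admissible angles of attack. Then $D\ge42.8$~kN for $V_a\ge79$, and $D\ge29.8$~kN at $V_a=66$. For time-independent costs, Assumption~\ref{ass:glide} then holds with $c=1/30$~m/s$^2$ and $b_0=-10$~kN. We have not checked this bound on $C_D$ against the drag curve used in the simulations of~\cite{source}.

\section{Conclusion}\label{sec:concl}
For every admissible family of violation costs and every budget, the emergency landing flight envelope is monotone in the cost parameter and Hausdorff continuous outside a countable set. Monotonicity follows by reusing the same landing, and the continuity statement follows from monotonicity and boundedness. The exceptional set cannot be dropped in general, although it is empty for $\RA$ under Assumption~\ref{ass:glide}. A natural next step is to find checkable conditions that exclude jumps for time-dependent costs, or for aircraft that can regain airspeed.

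\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\begin{lemma}\label{lem:nested}
Let $I\subseteq\mathbb{R}$, and let $(X_r)_{r\in I}$ be a monotone family of nonempty subsets of a bounded set $K\subset\mathbb{R}^n$. For all but countably many $r\in I$, we have $d_H(X_{r'},X_r)\to0$ as $r'\to r$ in $I$.
\end{lemma}

\begin{proof}
Replacing $r$ by $-r$ if needed, let the family decrease. For each $j\ge1$, cover $K$ by finitely many cells of diameter at most $1/j$. Give each cell $U$ the threshold
\[
\theta_U\coloneqq\sup\{r\in I\mid X_r\cap U\ne\emptyset\}\in[-\infty,\infty].
\]
Then $X_r$ meets $U$ if $r<\theta_U$ and misses $U$ if $r>\theta_U$. Suppose that $r$ is none of these countably many thresholds, and fix $j$. Every $r'\in I$ close enough to $r$ lies on the same side as $r$ of each threshold of the $j$th cover. So $X_{r'}$ and $X_r$ meet the same cells of that cover, and $d_H(X_{r'},X_r)\le1/j$.
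\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)} A landing stays in $\CC_1$, where $\ell_\lambda\le\ell_\nu$. So $J_\nu\le Q$ implies $J_\lambda\le Q$, which settles the case $\cR=\RA$.

If $x\in\cZ_{Q;\nu}$, then for each $\delta$ and each $\epsilon>0$ some $(\bm a,\tau)$ has $G_{Q;\nu}\le\epsilon$. Up to time $\tau$ its trajectory stays within $\epsilon$ of $\CC_1$, so $\ell_\lambda\le\ell_\nu+2L\epsilon$ along it. Thus $G_{Q;\lambda}\le(1+2LT)\epsilon$, and letting $\epsilon\to0$ gives $x\in\cZ_{Q;\lambda}$.

\textbf{(ii)} By (i) and~\eqref{eq:chain}, Lemma~\ref{lem:nested} applies to $X_\lambda=\cR_{Q;\lambda}$ with $K=\CC_1$.

\textbf{(iii)} Let $\lambda_k\to\lambda$ be any sequence in $\Lambda$. By~\eqref{eq:J}, $V_{Q;\lambda_k}\to V_{Q;\lambda}$ uniformly. Fix $\epsilon>0$, and write $X^\epsilon$ for the open $\epsilon$-neighborhood of $X$. On the compact set $\CC_1\setminus(\cZ_{Q;\lambda})^\epsilon$, the function $V_{Q;\lambda}$ has a positive lower bound. Hence
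\begin{equation}\label{eq:upper}
\cZ_{Q;\lambda_k}\subseteq(\cZ_{Q;\lambda})^\epsilon\quad\text{for large }k.
\end{equation}
If $\lambda_k\le\lambda$, then also $\cZ_{Q;\lambda}\subseteq\cZ_{Q;\lambda_k}$ by (i), and \eqref{eq:H} follows.

\textbf{(iv)} Let $\lambda_k\to\lambda$ and $\epsilon>0$. By~\eqref{eq:reg} and compactness, there is a finite set $N\subseteq\{V_{Q;\lambda}<0\}$ with $\cZ_{Q;\lambda}\subseteq N^\epsilon$. For large $k$ we also have $V_{Q;\lambda_k}<0$ on $N$. By~\eqref{eq:chain} and~\eqref{eq:upper}, both $\cR_{Q;\lambda_k}$ and $\cR_{Q;\lambda}$ then lie between $N$ and $N^{2\epsilon}$. Their distance is at most $2\epsilon$.
\end{proof}

\section{Proof of Corollary~\ref{cor:budget}}\label{apx:budget}
\begin{proof}
Put $\rho=T\omega(|\lambda-\nu|)$. By~\eqref{eq:J}, $G_{Q+\rho;\nu}\le G_{Q;\lambda}$, so $\cR_{Q;\lambda}\subseteq\cR_{Q+\rho;\nu}$. The same holds with $\lambda$ and $\nu$ exchanged, which proves~\eqref{eq:aug}.

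For fixed $\lambda$, the family $Q\mapsto\cR_{Q;\lambda}$ increases. By Lemma~\ref{lem:nested}, all but countably many $Q>0$ are continuity points of this family. For such a $Q$, and for $\nu$ so close to $\lambda$ that $\rho\le Q$,
\[
\cR_{Q-\rho;\lambda}\subseteq\cR_{Q;\nu}\subseteq\cR_{Q+\rho;\lambda}.
\]
Both outer sets converge to $\cR_{Q;\lambda}$ as $\nu\to\lambda$. Hence so does the middle one.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{apx:sharp}
\begin{proof}
In all three examples the state is $(v,h)$, with $h$ the altitude, and $T=5$. The first two have no inputs, so $\RA=\cZ$ in them.

\textbf{(i)} Take
\begin{gather*}
\dot v=2(h-3),\qquad\dot h=-1,\qquad\CC_1=[0,5]^2,\\
\CC_2=[0,3]\times[0,5],\qquad\TT=[0,3]\times[0,1].
\end{gather*}
In the vector field, clip $h$ to $[0,5]$ so that $f$ is bounded. The costs~\eqref{eq:exp} vanish exactly on $\CC_2$ and increase with $\lambda$. They are bounded by $1$, $3$-Lipschitz in $x$, and $1$-Lipschitz in $\lambda$. So the family lies in $\mathcal L$. The function
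\[
q(\lambda)\coloneqq\int_2^4\Bigl(1-e^{-(1+\lambda)(1-(h-3)^2)}\Bigr)\,dh
\]
is positive and strictly increasing. Fix $\lambda\in[0,2)$ and set $Q=q(\lambda)$.

The quantity $v+(h-3)^2$ is conserved in $\CC_1$. The trajectory from $(0,5)$ therefore follows $v=4-(h-3)^2$. It stays in $\CC_1$ until it reaches $(0,1)\in\TT\cap\CC_2$ at time $4$. Its distance from $\CC_2$ is $\max\{0,1-(h-3)^2\}$, so its cost is $q(\lambda)$. Thus $(0,5)\in\RA_{Q;\lambda}$.

Now let $\nu>\lambda$. Every landing ends with $v\ge0$ and $h\le1$, so $v+(h-3)^2\ge4$ along it. If it starts with $h\ge4$, it descends through $2\le h\le4$ at unit rate with $v-3\ge1-(h-3)^2$. Its cost then satisfies $J_\nu\ge q(\nu)>Q$. Hence $\RA_{Q;\nu}\subseteq\{h<4\}$, and this set is at distance at least $1$ from $(0,5)$.

\textbf{(ii)} List $E$ without repetition as $e_1,e_2,\dots$, and put $I_j=\{e_j\}\times[3,3+1/j]$. Take $\dot v=0$ and $\dot h=-v$, with $v$ clipped to $[1,2]$, and
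\begin{gather*}
\CC_1=([1,2]\times[0,3])\cup\textstyle\bigcup_jI_j,\qquad\TT=[1,2]\times[0,1],\\
\CC_2=\CC_1\setminus\{1<h<3\},\qquad\ell_\lambda=\lambda\min\{1,\dist(\cdot,\CC_2)\}.
\end{gather*}
These sets are compact, because only finitely many $I_j$ exceed any given positive length. The family lies in $\mathcal L$.

Every state of $\CC_1$ has a landing, and its cost is $\lambda p(h)/v$, where
\[
p(h)\coloneqq\int_0^h\max\{0,1-|r-2|\}\,dr.
\]
The function $p$ vanishes on $[0,1]$, increases strictly on $[1,3]$, and equals $1$ for $h\ge3$. Thus
\[
\RA_{1;\lambda}=\{(v,h)\in\CC_1\mid\lambda p(h)\le v\}.
\]
This set contains $I_j$ for $\lambda\le e_j$ and misses $I_j$ for $\lambda>e_j$. The top of $I_j$ has positive distance from $\CC_1\setminus I_j$. So continuity fails at $\lambda=e_j$.

Let $\lambda\notin E$. At a point of $\CC_1$ with $\lambda p(h)=v$ we must have $1<h\le3$, and lowering $h$ slightly makes the inequality strict. So the points with $\lambda p(h)<v$ are dense in $\RA_{1;\lambda}$. For each $\epsilon>0$, finitely many of them form an $\epsilon$-net of $\RA_{1;\lambda}$, and these remain in $\RA_{1;\nu}$ for $\nu$ near $\lambda$. With Theorem~\ref{thm:main}(i), this gives continuity from the right. Theorem~\ref{thm:main}(iii) gives continuity from the left.

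\textbf{(iii)} We use the classical chattering construction. Take $\dot v=a\in\{-1,1\}$, $\dot h=-1$, no disturbance, $\Lambda=[1,2]$, $Q=2$, and
\begin{gather*}
\CC_1=[-1,1]\times[0,4],\qquad\TT=[-1,1]\times[0,1],\\
\CC_2=\CC_1\setminus\{1<h<3\},\\
\ell_\lambda=\lambda\,(1+\min\{1,|v|\})\min\{1,\dist(\cdot,\CC_2)\}.
\end{gather*}
This family lies in $\mathcal L$. A landing from $h\ge3$ costs
\[
\lambda\int_1^3(1+|v|)(1-|h-2|)\,dh>\lambda,
\]
because $v$ cannot vanish on an interval. From $(0,4)$, rapid switching keeps $|v|$ uniformly small and brings the cost arbitrarily close to $\lambda$. Hence $(0,4)$ lies in $\cZ_{2;2}$ and in $\RA_{2;\lambda}$ for every $\lambda<2$, whereas $\RA_{2;2}\subseteq\{h<3\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:glide}}\label{apx:glide}
\begin{proof}
Put $\lambda^-=\min\{\lambda,\nu\}$ and $\lambda^+=\max\{\lambda,\nu\}$. Let $x\in\RA_{Q;\lambda^-}$, and let $Y$ be the closed ball of radius $\bar ft$ about $x$. By Theorem~\ref{thm:main}(i), it suffices to show that $Y$ meets $\RA_{Q;\lambda^+}$.

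Suppose that it does not. Then $Y$ misses $\TT\cap\CC_2$ by~\eqref{eq:chain}, so every landing from $x$ takes longer than $t$. In particular $t<T$. For each $y\in Y$, choose $\delta_y\in\Delta$ against which every landing from $y$ has $J_{\lambda^+}>Q$.

Define a strategy $\delta$ as follows. Given $\bm a$, play $b_0$ on $[0,t]$, and let $y\in Y$ be the state reached from $x$ at time $t$. For $s>t$, play $\delta_y[\bm a(t+\cdot)](s-t)$, where the shifted control is extended to $[0,T]$ by a fixed constant. Let $\sigma$ be the first time in $[0,T]$ at which the resulting trajectory has $x_1\le v_-$, with $\sigma=T$ if there is none. After $\sigma$, override this rule and play $b_0$. The control on $[0,s]$ determines $\min\{\sigma,s\}$ and, if $s\ge t$, the point $y$. Since each $\delta_y$ is nonanticipative, so is $\delta$.

Take a landing $(\bm a,\tau)$ from $x$ against $\delta$ with $J_{\lambda^-}\le Q$, and let $\phi_1$ be the first coordinate of its trajectory $\phi$. We claim that $\tau\le\sigma$. By Assumption~\ref{ass:glide}(iii) and compactness, $f_1(\cdot,a,b_0)<0$ for all $a$ on the part of $\CC_1$ where $x_1$ is close enough to $v_-$. If $\sigma<\tau$, then $\phi_1$ is therefore below $v_-$ immediately after $\sigma$ and cannot climb back to $v_-$ by time $\tau$. This contradicts $\phi(\tau)\in\CC_2$.

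So $t<\tau\le\sigma$. By time invariance, the part of $\phi$ on $[t,\tau]$ is a shifted landing from $y=\phi(t)$ against $\delta_y$. Hence
\begin{equation}\label{eq:tail}
\int_t^\tau\ell_{\lambda^+}(\phi(s))\,ds>Q\ge0.
\end{equation}
It follows that $\phi(s^*)\notin\CC_2$ for some $s^*\in(t,\tau)$. Since $s^*<\sigma$, this means $\phi_1(s^*)>v_+$. By Assumption~\ref{ass:glide}(ii), $\phi_1$ cannot cross $v_+$ upward. Thus $\phi_1>v_+$ and $\dot\phi_1\le-c$ a.e.\ on $[0,s^*]$. Consequently $\phi_1(s)\ge v_++c(t-s)$ on $[0,t]$, and
\begin{equation}\label{eq:head}
\int_0^t\ell_{\lambda^+}(\phi(s))\,ds\ge\int_0^t\ell_\lambda(\phi(s))\,ds\ge\eta_\lambda(t).
\end{equation}
Adding~\eqref{eq:tail} and~\eqref{eq:head} and using~\eqref{eq:J}, we obtain
\[
Q+\eta_\lambda(t)<J_{\lambda^+}\le Q+T\omega(|\lambda-\nu|),
\]
contrary to the hypothesis. This proves the bound. Continuity follows because $\eta_\lambda(t)>0$ for every $t>0$.
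\end{proof}

\end{document}
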